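# The noise floor of diffusion tensor smoothing under unknown noise levels

Claude

*Autonomous unpublished manuscript*

**Abstract:** Diffusion tensor imaging records only the magnitudes of noisy signals, so sensor noise causes bias as well as variance. We determine what smoothing can achieve when the Gaussian noise levels are unknown, at most $\sigma$, and otherwise free to change with the voxel and the gradient direction. No Karcher mean on a Hadamard manifold is then always consistent, whatever the voxelwise fit and however small $\sigma$ is. For optimal smoothers, $n$ voxels are worth $N=n\exp(-j^2\sigma^2/S_*^2)$, where $S_*$ is the smallest admissible signal and, for Rician data, $j=2.4048\ldots$ is the first zero of the Bessel function $J_0$. More precisely, consider $\beta$-Hölder tensor fields, with $\sigma$ bounded away from zero. If $N$ is at least a positive power of $n$, the minimax error is $N^{-\beta/(2\beta+3)}$ up to logarithmic factors. If $N$ is at most a negative power of $n$, uniformly consistent estimation is impossible. A homogeneous region has a sharp noise floor at the signal level $j\sigma/\sqrt{\log n}$. The lower bounds come from Brownian exit times, and the optimal smoother builds on an estimator from heavy-ion physics. For a single signal in a homogeneous region, we also find all square-integrable estimating functions that are unbiased at every noise level, and the efficiency bound for noise levels drawn from an unknown compactly supported law.

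**AMS 2000 subject classifications:** Primary 62G08; secondary 62C20, 62P10.

**Keywords and phrases:** Diffusion MRI, Karcher mean, Rician noise, minimax rate, Bessel function, exit time.

## 1. Introduction

Diffusion tensor imaging (DTI) describes the motion of water at each voxel by a $3\times3$ positive definite matrix, which is fitted to diffusion weighted signals. Only the magnitudes of these signals are used. Noise inflates magnitudes, most severely in the directions of fastest diffusion, where the signal is weakest. The resulting "noise floor" distorts both diffusivity and anisotropy (Gudbjartsson and Patz, 1995; Jones and Basser, 2004). A standard way to reduce noise is to replace each fitted tensor by a Karcher mean of its neighbors (Arsigny et al., 2006; Pennec et al., 2006).

Carmichael et al. (2013) compared the Euclidean, log-Euclidean and affine-invariant means for this purpose. Their small noise expansions and simulations show that the ranking depends on the noise level and on the structure of the tensor field, and they call for methods that work across these situations. Noise is also known to bias Fréchet means in quotient spaces (Devilliers et al., 2017; Miolane et al., 2017). Likelihood and moment corrections (Sijbers et al., 1998; Koay and Basser, 2006) require a noise level that is known or shared by many measurements. However, noise levels vary within an image, and registration makes them vary between gradient directions (Rohde et al., 2005). This raises two questions. Can some metric remove the bias at all noise levels? And how well can any method do without knowing the levels?

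We answer both questions in a model where every measurement has its own unknown level. No complete, simply connected geometry of nonpositive curvature removes the bias, whatever fit is used. Nevertheless, a different kind of mean removes it exactly, and a smoother built from this mean is minimax optimal up to logarithmic factors. Our main finding is that ignorance of the noise has a precise price. It divides the number of voxels by $\exp(j^2/\mathrm{SNR}^2)$, where SNR is the worst signal to noise ratio. The noise floor is therefore a limit for all methods, with an explicit constant.

The mean that we use is not new. Bhalerao et al. (2003) estimated collective flow in nuclear collisions from the first zero of an empirical characteristic function. They computed the error of their method and found that it grows exponentially at low SNR. Our mean is a rotation-averaged form of their estimator. The new results are that no method can improve on this exponent, the extension to spatially varying signals, the impossibility theorem for Karcher means, and the efficiency theory. In related work, Capitao-Miniconi and Gassiat (2023) estimate the radius of a sphere under a fixed unknown noise law with independent components. The problem of a common mean with unknown unequal variances goes back to Neyman and Scott (1948); see Compton and Valiant (2024) for recent results. The methods for that problem use the symmetry of the data about the target, which magnitude data lack.

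Section 2 describes the model. Section 3 treats Karcher means and introduces the smoother. Section 4 contains the main theorems, Section 5 deals with efficiency, and Section 6 is a discussion. Proofs are in the Appendix.

## 2. Measurements and noise

Let $\mathcal Q$ be a finite list of unit vectors in $\mathbb R^3$, possibly with repetitions, such that the matrices $qq^T$ span the symmetric matrices. At a voxel $s$ with tensor $D(s)$ we observe

$$Y_q(s)=\|S_q(s)u_q(s)+\xi_q(s)\|,\qquad S_q(s)=S_0\exp(-q^TD(s)q),\qquad q\in\mathcal Q. \tag{1}$$

Here $S_0$ is known and the phases $u_q(s)$ are unit vectors in $\mathbb R^d$. The noise vectors $\xi_q(s)$ are independent and spherically symmetric, so the phases do not affect the law of the data. The dimension $d\ge2$ is known. Rician data have $d=2$, and larger $d$ covers sum-of-squares images from several coils.

We write $P_{S,t}$ for the law of a magnitude with signal $S$ and noise $N(0,tI_d)$, and $P_{S,\mu}=\int P_{S,t}\,\mu(dt)$. We consider two classes of noise.

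- $\mathcal G(\sigma)$: $\xi_q(s)\sim N(0,\sigma_q(s)^2I_d)$, with arbitrary unknown levels $0<\sigma_q(s)\le\sigma$.
- $\mathcal A(\kappa)$: the laws are arbitrary and unknown, subject to spherical symmetry and $\mathbb E\|\xi_q(s)\|^2\le\kappa S_q(s)^2$.

Let $U$ be uniform on the unit sphere of $\mathbb R^d$, and put

$$\Omega(x)=\mathbb E\cos(xU_1)=\Gamma(d/2)(2/x)^{d/2-1}J_{d/2-1}(x).$$

Denote its positive zeros by $j=j_1<j_2<\cdots$. For $d=2$ we have $\Omega=J_0$. Since $\Omega(k\|y\|)=\mathbb Ee^{ikU^Ty}$, a magnitude $Y=\|Su+\xi\|$ satisfies the classical identity

$$\mathbb E\,\Omega(kY)=\Omega(kS)\,\varphi(k),\qquad \varphi(k)=\mathbb E\,\Omega(k\|\xi\|). \tag{2}$$

For Gaussian noise of variance $t$, we have $\varphi(k)=e^{-tk^2/2}$.

## 3. Smoothing without knowledge of the noise

### 3.1. Karcher means

Let $\mathcal M$ be a complete connected Riemannian manifold whose points include the tensors. Let $T:[0,\infty)^{\mathcal Q}\to\mathcal M$ be any measurable voxelwise fit. In a homogeneous region, Karcher smoothing estimates a minimizer of

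$$F(c)=\mathbb E\,d_{\mathcal M}^2(c,T(Y)).$$

For given noise laws, we call $(\mathcal M,T)$ *exact at $D$* if, when the true tensor is $D$, the function $F$ is finite and is minimized at $D$.

A Hadamard manifold is a complete, simply connected manifold of nonpositive curvature. Examples include the symmetric matrices with the Euclidean metric, and the positive definite matrices with the log-Euclidean or the affine-invariant metric.

**Theorem 3.1.** *Let $D\ne D'$ be tensors and let $\sigma>0$.*

(a) *If $\mathcal M$ is a Hadamard manifold, then $(\mathcal M,T)$ cannot be exact at both $D$ and $D'$ for all Gaussian levels $(\sigma_q)\in(0,\sigma]^{\mathcal Q}$.*

(b) *Suppose that the signals of $D$ and $D'$ differ in only one measurement, as can be arranged when $|\mathcal Q|=6$. Let that measurement be the only noisy one. Then, whatever the curvature of $\mathcal M$, the pair $(\mathcal M,T)$ cannot be exact at both $D$ and $D'$ for all Gaussian levels in $(0,\sigma]$.*

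The proof of (a) shows that an estimating equation which is unbiased at all levels must sometimes have several roots. We therefore use such an equation and choose among its roots.

### 3.2. Bessel means

The *Bessel mean* of magnitudes $Y_1,\dots,Y_n$ is

$$B(Y_1,\dots,Y_n)=\frac{j}{\inf\{k>0:G(k)=0\}},\qquad G(k)=\frac1n\sum_{i=1}^n\Omega(kY_i), \tag{3}$$

with $B=0$ if $G$ has no zero. It is scale equivariant, and $B(y,\dots,y)=y$. Its population version uses $\mathbb E\,\Omega(kY)$ in place of $G(k)$.

**Proposition 3.1.** *Every spherically symmetric noise satisfies*

$$\varphi(k)\ge A\,(j^2-k^2\,\mathbb E\|\xi\|^2),\qquad A=|\Omega'(j)|/(2j). \tag{4}$$

*For $S>0$, the population Bessel mean of $\|Su+\xi\|$ equals $S$ if $\xi$ is any Gaussian scale mixture, or if $\mathbb E\|\xi\|^2\le S^2$.*

### 3.3. The smoother

Let the $n$ voxels form a regular cubic grid in $[0,1]^3$. Fix $\beta,L,\Lambda>0$ and put $\beta_-=\lceil\beta\rceil-1$. Let $\mathcal D$ be the class of fields with $0\prec D(s)\preceq\Lambda I$ whose entries satisfy two conditions. Their derivatives of orders $1,\dots,\beta_-$ are bounded by $L$, and those of order $\beta_-$ are $(\beta-\beta_-)$-Hölder with constant $L$. The smallest signal in this class is $S_*=S_0e^{-\Lambda}$.

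Divide $[0,1]^3$ into cubic windows of side $h$, where $1/h$ is an integer. Divide each window into $K^3$ equal cells, where $K$ is a sufficiently large constant depending only on $\beta$. For a window with center $s_W$, let $\mathcal W$ be the finite set of polynomials in $s-s_W$ of degree at most $\beta_-$, with no constant term and with coefficients in $n^{-\beta}\mathbb Z\cap[-3L,3L]$. The *Bessel smoother* is defined on each window as follows.

1. For each direction $q$, cell $\mathcal C$ and polynomial $w\in\mathcal W$, let $z_{\mathcal C}(w)$ be the logarithm of the Bessel mean of $\{Y_q(s)e^{-w(s)}:s\in\mathcal C\}$.
2. For each $q$, choose $\hat w$ to minimize $\max_{\mathcal C}z_{\mathcal C}(w)-\min_{\mathcal C}z_{\mathcal C}(w)$. Set $\log\hat S_q(s)=\hat w(s)+K^{-3}\sum_{\mathcal C}z_{\mathcal C}(\hat w)$.
3. Fit a symmetric matrix to the values $\log\hat S_q(s)$ by linear least squares, and project it onto $\{0\preceq D\preceq\Lambda I\}$.

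If one of the Bessel means is zero, return $\Lambda I$ on that window. For $\beta\le1$ we have $\mathcal W=\{0\}$, so the smoother is locally constant. The noise enters the procedure only through the choice of $h$.

## 4. The noise floor

### 4.1. Tensor fields

We use the loss $\|\hat D-D\|_\infty=\max_s\|\hat D(s)-D(s)\|_F$, where the maximum is over voxels. Define

$$\mathcal R_n(\sigma)=\inf_{\hat D}\ \sup_{\mathcal D,\ \mathcal G(\sigma)}\mathbb E\|\hat D-D\|_\infty,\qquad N=n\exp(-j^2\sigma^2/S_*^2).$$

The infimum is over all functions of the raw data. Below, $c$ and $C$ denote positive constants that may depend on the fixed parameters, but not on $n$ or, in Theorem 4.1, on $\sigma$.

**Theorem 4.1.** *Fix $\sigma_0>0$ and $\eta\in(0,1)$. The following hold for all large $n$ and all $\sigma\ge\sigma_0$.*

(a) *If $N\ge n^\eta$, then*

$$c\,(\sigma^dN)^{-\frac{\beta}{2\beta+3}}\le\mathcal R_n(\sigma)\le C\Big(\frac{\log n}{N}\Big)^{\frac{\beta}{2\beta+3}}.$$

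*The Bessel smoother with $h\asymp(\log n/N)^{1/(2\beta+3)}$ attains the upper bound.*

(b) *If $N\le n^{-\eta}$, then $\mathcal R_n(\sigma)\ge c$, even if the field is known to be constant and isotropic.*

In (a) we have $\sigma^2=O(\log n)$, so the two bounds differ by a power of $\log n$. Suppose that $j^2\sigma_n^2/(S_*^2\log n)\to\gamma$, with $\sigma_n\ge\sigma_0$. Then

$$\mathcal R_n(\sigma_n)=n^{-(1-\gamma)\beta/(2\beta+3)+o(1)}\quad\text{if }\gamma<1,$$

while $\mathcal R_n(\sigma_n)$ stays bounded away from zero if $\gamma>1$.

The same smoother needs no Gaussian assumption when the noise has less power than the signal.

**Theorem 4.2.** *If $\kappa<1$, the Bessel smoother with $h\asymp(\log n/n)^{1/(2\beta+3)}$ has risk at most $C(\log n/n)^{\beta/(2\beta+3)}$, uniformly over $\mathcal D$ and $\mathcal A(\kappa)$. If $\kappa>1$, even a constant field is not identifiable under $\mathcal A(\kappa)$.*

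### 4.2. Homogeneous regions

Now let $Y_1,\dots,Y_n$ have a common signal $S\in[0,S_0]$ and noise in $\mathcal G(\sigma)$, with $\sigma$ fixed. Put

$$\tau_n=\frac{j\sigma}{\sqrt{\log n}}.$$

**Theorem 4.3.** *Fix $\eta\in(0,1)$ and let $n\to\infty$.*

(a) *For some $c>0$, the Bessel mean satisfies $|\log(B/S)|\le n^{-c}$ with probability tending to one, uniformly over $S\in[(1+\eta)\tau_n,S_0]$ and $\mathcal G(\sigma)$.*

(b) *For any two signals in $[0,(1-\eta)\tau_n]$ and any test between them, the two worst-case error probabilities over $\mathcal G(\sigma)$ sum to at least $1-o(1)$.*

(c) *The minimax risk satisfies*

$$\inf_{\hat S}\ \sup_{0\le S\le S_0,\ \mathcal G(\sigma)}\mathbb E|\hat S-S|=(1+o(1))\,\frac{j\sigma}{2\sqrt{\log n}}.$$

If the levels $\sigma_i$ were known, averaging $Y_i^2-d\sigma_i^2$ would resolve signals down to the order $\sigma n^{-1/4}$. Ignorance of the levels thus turns a polynomial limit into a logarithmic one.

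The lower bounds in Theorems 4.1 and 4.3 rest on the next result.

**Proposition 4.1.** *Let $0\le S<\theta$ and $\sigma^2\ge t_0\theta^2$, where $t_0>0$. There is a probability measure $\mu$ on $(0,\sigma^2]$ such that*

$$\chi^2(P_{\theta,\mu}\,\|\,P_{S,\sigma^2})\le C\,(1-S/\theta)^2(\sigma/\theta)^d\exp(-j^2\sigma^2/\theta^2),$$

*where $C$ depends only on $d$ and $t_0$.*

To see the idea, regard the noise as a Brownian motion started at radius $S$ and run for time $\sigma^2$. Once the path reaches radius $\theta$, its endpoint is an observation with signal $\theta$ and a smaller noise level. Only paths that stay inside the ball of radius $\theta$ can distinguish the two signals. Their probability is governed by the first Dirichlet eigenvalue of that ball, which is $j^2/\theta^2$.

**Remark 4.1.** Under each hypothesis used for Theorem 4.1(b), the noise vectors are identically distributed over voxels and directions. The floor is therefore also present for stationary noise whose law is an unknown Gaussian scale mixture.

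## 5. Estimating functions and efficiency

Fix $S>0$ and put $\psi_m(r)=\Omega(j_mr/S)$. By (2), $\psi_m(Y)$ has mean zero at every noise level. These functions generate all others with this property.

**Theorem 5.1.** *Let $\int\psi^2\,dP_{S,\bar t}<\infty$ for some $\bar t>0$. Then $\int\psi\,dP_{S,t}=0$ for all $t\in(0,\bar t\,]$ if and only if*

$$\psi=\sum_{m\ge1}c_m\psi_m,\qquad \sum_m c_m^2m^{1-d}<\infty,$$

*with convergence in $L^2(r^{d-1}dr)$ on bounded intervals. Every such series satisfies*

$$\int_x^{x+S}\psi(r)^2r^{d-1}dr\le C\int_0^S\psi(r)^2r^{d-1}dr\qquad(x\ge0), \tag{5}$$

*where $C$ depends only on $d$.*

Thus such a function can be prescribed freely, in $L^2$, below the signal, and it is then determined above the signal. By (5), it must give vanishing weight in mean square to large observations.

Now let $Y_1,\dots,Y_n$ be a sample from $P_{S,\mu}$, where the unknown $\mu$ has compact support in $(0,\infty)$, with largest point $\bar t$. Put

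$$a_m=\frac{j_m}{S}\,\Omega'(j_m)\int e^{-tj_m^2/(2S^2)}\mu(dt),\qquad V_{lm}=\int\psi_l\psi_m\,dP_{S,\mu}.$$

Let $I_M=a^TV^{-1}a$, using the first $M$ indices, and let $I=\lim_{M\to\infty}I_M$.

To define an estimator, let $g(\theta)$ be the sample mean of the vectors $(\Omega(j_mY_i/\theta))_{m\le M}$. Let $\hat V$ be their second moment matrix at $\theta=B$, and let $\hat a=-g'(B)$. One step of the generalized method of moments (Hansen, 1982) gives

$$\hat S_M=B+\frac{\hat a^T\hat V^{-1}g(B)}{\hat a^T\hat V^{-1}\hat a}.$$

We set $\hat S_M=B$ if this expression is undefined. Note that $\hat S_1=B$.

**Theorem 5.2.**

(a) *Let $S_n\to S$ and $\mu_n\to\mu$ weakly, with $\mu_n$ carried by $(0,\bar t\,]$. For each fixed $M$, under $P_{S_n,\mu_n}$, the variable $\sqrt n(\hat S_M-S_n)$ converges in law to $N(0,1/I_M)$.*

(b) *For every $\eta>0$ and every sequence of estimators,*

$$\liminf_{n\to\infty}\ \sup_{S',\mu'}\ n\,\mathbb E_{S',\mu'}(\hat S-S')^2\ge1/I.$$

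*The supremum is over $|S'-S|\le\eta$ and laws $\mu'$ on $(0,\bar t\,]$ within total variation distance $\eta$ of $\mu$.*

(c) *Let $\mu=\delta_{\sigma^2}$. As $\sigma/S\to0$, we have $I\sim I_1\sim\sigma^{-2}$. As $\sigma/S\to\infty$,*

$$I\sim I_1\sim\frac{\omega_d\,j^{d+1}\Omega'(j)^2}{(2\pi)^{(d-1)/2}}\ \frac{\sigma^{d-1}}{S^{d+1}}\exp\Big(-\frac{j^2\sigma^2}{S^2}\Big),$$

*where $\omega_d$ is the area of the unit sphere in $\mathbb R^d$.*

Hence $I$ is the efficient information for $S$. When the noise happens to be Gaussian with a constant level, the plain Bessel mean is efficient in both the high and the low SNR limit.

## 6. Discussion

When noise levels are unrestricted, a better metric cannot remove the bias of Karcher smoothing, at least within nonpositive curvature. The bias can be removed by a nonconvex mean. The cost is negligible at high SNR, and at low SNR it is exponential and unavoidable.

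The negative results use the freedom of the noise law or of its levels. They do not apply if the noise is known to be exactly Gaussian with one level shared by the directions in a voxel, or by neighboring voxels. They measure how much of the information below $\tau_n$ comes from such an assumption. Throughout, we have assumed independent measurements and known $d$ and $S_0$. We have not studied data-driven bandwidths, the logarithmic gap in Theorem 4.1, or numerical performance.

## 7. Appendix

We use the following standard facts (Watson, 1944). Let $\mathbb B$ be the unit ball of $\mathbb R^d$.

- **(B1)** $\Omega''+(d-1)\Omega'/x+\Omega=0$ and $\Omega(x)=\prod_m(1-x^2/j_m^2)$. Also $|\Omega|,|\Omega'|,|\Omega''|\le1$.
- **(B2)** $j_m=\pi m+O(1)$ and $\inf_m(j_{m+1}-j_m)>0$. For some constants $A_d,\alpha_d$, we have $x^{(d-1)/2}\Omega(x)=A_d\cos(x-\alpha_d)+O(1/x)$ on $[1,\infty)$.
- **(B3)** The functions $e_m(y)=\Omega(j_m\|y\|)$ are the radial Dirichlet eigenfunctions of $-\Delta$ on $\mathbb B$, with eigenvalues $j_m^2$. They form an orthogonal basis of the radial functions in $L^2(\mathbb B)$, and $\|e_m\|^2\asymp m^{1-d}$.

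Let $Z\sim N(0,I_d)$, and let $p_{S,t}$ be the density of $SU+\sqrt t\,Z$ on $\mathbb R^d$. A magnitude is statistically equivalent to the same magnitude with an independent uniform direction attached. We may therefore compute divergences and Fisher informations from these radial densities.

### 7.1. Proofs of Propositions 3.1 and 4.1

*Proof of Proposition 3.1.* By the product formula, $\Omega(x)/(j^2-x^2)$ decreases on $[0,j)$ to the limit $A$. The differential equation gives $(\Omega^2+\Omega'^2)'\le0$, so $|\Omega'(x)|\le2jA$ for $x\ge j$. For such $x$,

$$\Omega(x)\ge-2jA(x-j)\ge A(j^2-x^2).$$

Thus $\Omega(x)\ge A(j^2-x^2)$ for all $x\ge0$, and (4) follows by taking expectations. In both stated cases $\varphi>0$ on $[0,j/S)$. By (2), the first zero of $\mathbb E\,\Omega(kY)$ is $j/S$. $\square$

*Proof of Proposition 4.1.* By scaling, take $\theta=1$ and $t=\sigma^2\ge t_0$. Let $X$ be a Brownian motion started at $SU$, and let $\zeta$ be its exit time from $\mathbb B$. By rotation invariance, $X_\zeta$ is uniform on the sphere and independent of $\zeta$. The strong Markov property gives

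$$p_{S,t}=\mathbb E[\,p_{1,t-\zeta}\,;\zeta<t\,]+p^\dagger, \tag{6}$$

where $p^\dagger$ is the density of $X_t$ on the event $\{\zeta\ge t\}$. This density vanishes outside $\mathbb B$. Inside $\mathbb B$, the eigenfunction expansion of the killed heat kernel gives

$$p^\dagger(y)=\sum_m e^{-j_m^2t/2}\,\frac{\Omega(j_mS)\,e_m(y)}{\|e_m\|^2}.$$

Since $|\Omega(j_mS)|=|\Omega(j_mS)-\Omega(j_m)|\le j_m(1-S)$, facts (B2) and (B3) imply

$$\sup p^\dagger\le C(1-S)e^{-j^2t/2}. \tag{7}$$

A bound of the same form holds for $\epsilon=\mathbb P(\zeta\ge t)=\int p^\dagger$.

Let $\mu$ be the law of the variable that equals $t-\zeta$ if $\zeta<t$, and $t$ otherwise. By (6), the mixture density is $p_{S,t}-p^\dagger+\epsilon p_{1,t}$. Hence

$$\chi^2\le2\int_{\mathbb B}\frac{(p^\dagger)^2}{p_{S,t}}+2\epsilon^2\int\frac{p_{1,t}^2}{p_{S,t}}.$$

On $\mathbb B$ we have $p_{S,t}\ge(2\pi t)^{-d/2}e^{-2/t_0}$. The last integral is at most $e^{(1-S)^2/t}\le e^{1/t_0}$, by data processing applied to $N(u,tI)$ and $N(Su,tI)$. Now (7) gives $\chi^2\le C(1-S)^2t^{d/2}e^{-j^2t}$. $\square$

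### 7.2. Proofs of Theorems 4.1–4.3

By (B1), there are $\delta_0,c_0>0$ such that $\Omega$ decreases on $[0,je^{2\delta_0}]$ and

$$\Omega(je^{-\delta})\ge c_0\delta,\qquad\Omega(je^{\delta})\le-c_0\delta\qquad(0<\delta\le\delta_0).$$

In the next two lemmas, $G$ and $B$ are formed from $n'\le n$ independent magnitudes $Y_i$, with signals $S_i$ and noise transforms $\varphi_i$.

**Lemma 7.1.** *Let $0<\delta\le\delta_0$ and $\rho>0$. Suppose that, on $[0,k_*]$, all $\varphi_i\ge\rho$ and $|G-\mathbb EG|<c_0\rho\delta$.*

(i) *If all $S_i\le b$ and $j/b\le k_*$, then $B\le be^\delta$.*

(ii) *If all $S_i\in[a,ae^{\delta_0}]$ and $je^\delta/a\le k_*$, then $B\ge ae^{-\delta}$.*

*Proof.* In case (i), identity (2) gives $\mathbb EG(k)\ge c_0\rho\delta$ for $k\le je^{-\delta}/b$, so $G$ is positive there. In case (ii), it gives $\mathbb EG(je^\delta/a)\le-c_0\rho\delta$. So $G(je^\delta/a)<0$, whereas $G(0)=1$. $\square$

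**Lemma 7.2.** *Suppose that all $\mathbb EY_i\le n$. For each $J\ge1$ there is a constant $C_J$ such that, for $n\ge2$, with probability at least $1-n^{-J}$,*

$$\sup_{0\le k\le n}|G(k)-\mathbb EG(k)|\le C_J\sqrt{\log n/n'}.$$

*Proof.* By Markov's inequality, the average of the $Y_i$ exceeds $n^{J+2}$ with probability at most $n^{-J-1}$. Otherwise both $G$ and $\mathbb EG$ are $n^{J+2}$-Lipschitz. Apply Hoeffding's inequality and a union bound on a grid of mesh $n^{-J-3}$. $\square$

*Upper bounds in Theorems 4.1 and 4.2.* In both settings, for large $n$, every measurement satisfies

$$\varphi(k)\ge\rho\quad\text{for }0\le k\le j(1+1/\log n)/S_q(s). \tag{8}$$

In Theorem 4.2 we may take $\rho=Aj^2(1-\kappa)/2$, by (4). In Theorem 4.1(a) we may take $\rho=e^{-3/2}\exp(-j^2\sigma^2/(2S_*^2))$, because $j^2\sigma^2/S_*^2\le\log n$. Condition (8) is unchanged when a measurement, and hence its signal and noise, is multiplied by a positive constant.

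In both cases $h\asymp(\log n/(n\rho^2))^{1/(2\beta+3)}$, and every cell contains at least $cnh^3$ voxels. Put

$$\delta=C_1\Big(\frac{\log n}{n\rho^2h^3}\Big)^{1/2}\asymp h^\beta,$$

with $C_1$ large. Both $h$ and $\delta$ are bounded by negative powers of $n$.

Write $f=\log S_q$. On a cell, the data $Y_q(s)e^{-w(s)}$ have log-signals $f-w$, whose oscillation is $O(h^{\min(\beta,1)})$. Let $a$ and $b$ be their smallest and largest signals. Then $e^\delta b/a\le1+1/\log n$ for large $n$, so (8) holds on $[0,je^\delta/a]$ for every measurement in the cell.

There are polynomially many choices of direction, cell and polynomial. By Lemmas 7.1 and 7.2, with probability at least $1-1/n$, all of them satisfy

$$\inf_{\mathcal C}(f-w)-\delta\le z_{\mathcal C}(w)\le\sup_{\mathcal C}(f-w)+\delta. \tag{9}$$

Work on this event, and fix a window $W$ and a direction $q$. Rounding the Taylor coefficients of $f$ toward zero gives $w_0\in\mathcal W$ with

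$$|f-f(s_W)-w_0|\le Ch^\beta\quad\text{on }W.$$

By (9), the numbers $z_{\mathcal C}(w_0)$ have range at most $Ch^\beta$. The same is then true of the numbers $z_{\mathcal C}(\hat w)$.

By (9) and the intermediate value theorem, each closed cell contains a point $s_{\mathcal C}$ with $|z_{\mathcal C}(\hat w)-(f-\hat w)(s_{\mathcal C})|\le\delta$. Consequently the polynomial

$$H=f(s_W)+w_0-\log\hat S_q$$

satisfies $|H(s_{\mathcal C})|\le Ch^\beta$ for every cell. Equivalence of norms on polynomials of degree at most $\beta_-$ gives $\sup_W\|\nabla H\|\le C_\beta h^{-1}\sup_W|H|$. Hence

$$\sup_W|H|\le Ch^\beta+\frac{\sqrt3\,C_\beta}{K}\sup_W|H|.$$

Take $K\ge2\sqrt3\,C_\beta$. Then $\sup_W|\log\hat S_q-f|\le Ch^\beta$.

The least squares step is a fixed linear map that is exact on noiseless data, and the projection does not increase the error. Off the event (9), the loss is bounded. The risk is therefore at most $Ch^\beta+C/n\le C'h^\beta$.

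*Lower bounds in Theorem 4.1.* We use Le Cam's two-point inequality. If two parameters are at distance $\Delta$ and the two data laws are at total variation distance $v$, then the larger risk is at least $\Delta(1-v)/2$. For product laws whose coordinatewise $\chi^2$ divergences sum to $x$, we have $v\le(e^x-1)^{1/2}$. Under one hypothesis we draw the noise levels independently at random. This is legitimate, since the risk averaged over levels is at most its supremum over $\mathcal G(\sigma)$.

For (a), let $b$ be a smooth function supported in the unit ball of $\mathbb R^3$, with $0\le b\le1=b(0)$. Fix a voxel $s_0$, and put

$$h=(\sigma^dN)^{-1/(2\beta+3)},\qquad\delta=c_1h^\beta,$$

$$D_0=\Lambda I,\qquad D_1(s)=\big(\Lambda-\delta\,b((s-s_0)/h)\big)I.$$

Since $cn^\eta\le\sigma^dN\le Cn$, we have $h\to0$, $nh^3\to\infty$ and $\delta\sigma^2\to0$. For small $c_1$, both fields lie in $\mathcal D$.

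Under $D_0$, let all levels equal $\sigma$. Under $D_1$, at most $Cnh^3$ measurements have a signal $\theta\ne S_*$, and then $S_*<\theta\le S_*e^\delta$. Draw the variances of these measurements from the laws in Proposition 4.1, with $t_0=\sigma_0^2/S_0^2$, and leave the others unchanged. The divergences sum to at most

$$Cnh^3\delta^2\sigma^d\exp(-j^2\sigma^2e^{-2\delta}/S_*^2)\le C'h^3\delta^2\sigma^dN=C'c_1^2.$$

For small $c_1$ we obtain $v\le1/2$, and so $\mathcal R_n(\sigma)\ge\delta/4$.

For (b), take $D_1=(\Lambda-\delta)I$, with a fixed $\delta\in(0,\Lambda)$ such that $(1+\eta)e^{-2\delta}\ge1+\eta/2$. For $\theta=S_*e^\delta$, the quantity $x=j^2\sigma^2/\theta^2$ is at least $(1+\eta/2)\log n$. The divergences sum to at most $Cnx^{d/2}e^{-x}$, which tends to zero uniformly in $\sigma$. $\square$

*Non-identifiability in Theorem 4.2.* Choose $S_*\le S<S'<S_0$ with $S'^2\le\kappa S^2$. The signal $S$ with noise $S'U$ gives the same magnitude law as the signal $S'$ with noise $SU$. Use these pairs for every measurement of two constant isotropic fields. Both satisfy the constraint of $\mathcal A(\kappa)$. $\square$

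*Proof of Theorem 4.3.* Put $k_*=j/((1+\eta/2)\tau_n)$. On $[0,k_*]$,

$$\varphi_i\ge n^{-1/(2(1+\eta/2)^2)}=n^{-1/2+2c}$$

for some $c>0$. Take $\delta=n^{-c}$. By Lemmas 7.1 and 7.2, with probability at least $1-1/n$,

$$B\le e^\delta\max\{S,(1+\eta)\tau_n\},\qquad\text{and}\qquad B\ge e^{-\delta}S\ \text{ if }S\ge(1+\eta)\tau_n. \tag{10}$$

This proves (a).

If $S<\theta\le(1-\eta)\tau_n$, then $x=j^2\sigma^2/\theta^2\ge(1-\eta)^{-2}\log n$. By Proposition 4.1, the divergences sum to at most $Cnx^{d/2}e^{-x}\to0$. This proves (b). Taking $S=0$ and $\theta=(1-\eta)\tau_n$ also gives the lower bound $(1-\eta-o(1))\tau_n/2$ for the risk in (c).

For the upper bound, set $\hat S=\min(B,S_0)$ if $B\ge(1+2\eta)\tau_n$, and $\hat S=\tau_n/2$ otherwise. Suppose that (10) holds and that $n$ is large. In the first case $S\ge(1+\eta)\tau_n$, and the error is at most $2\delta S_0=o(\tau_n)$. In the second case $S\le(1+3\eta)\tau_n$, and the error is at most $(1/2+3\eta)\tau_n$. The failure of (10) contributes at most $S_0/n$ to the risk. Let $\eta\downarrow0$. $\square$

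### 7.3. Proof of Theorem 5.1

Take $S=1$, and first let $\psi=\sum c_m\psi_m$ be a finite sum. Put $b_m=c_mj_m^{-(d-1)/2}$. By (B3), $\sum b_m^2\asymp\int_0^1\psi^2r^{d-1}dr$. By (B2), for $r\ge1$,

$$r^{(d-1)/2}\psi(r)=A_d\sum_m b_m\cos(j_mr-\alpha_d)+O\Big(\sum_m|b_m|/m\Big).$$

The remainder is $O(\|b\|_2)$. For the main term, bound the indicator of $[x,x+1]$ by $e^{1-(r-x)^2}$. Since the $j_m$ are separated, this gives

$$\int_x^{x+1}\Big|\sum_m b_me^{ij_mr}\Big|^2dr\le C\sum_{l,m}|b_lb_m|e^{-(j_l-j_m)^2/4}\le C'\|b\|_2^2.$$

This proves (5) for $x\ge1$. For $x<1$, use $[x,x+1]\subset[0,1]\cup[1,2]$.

Apply (5) to differences of partial sums. Every series in the theorem then converges locally and satisfies (5). It also converges in $L^2(p)$ for every radial density with $p(y)\le Ce^{-c\|y\|^2}$. By (2), it has mean zero under every $P_{1,t}$.

Conversely, let $\psi$ have mean zero for all $t\le\bar t$. The function $\Psi(y)=\psi(\|y\|)$ is in $L^2(\mathbb B)$. By (B3), we may subtract a series of the above form and assume that $\Psi=0$ on $\mathbb B$.

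We have $\int\Psi^2e^{-C\|y\|^2}dy<\infty$ for some $C$. Hence, for small $t$, the function $v(y,t)=\mathbb E\Psi(y+\sqrt t\,Z)$ is a smooth radial solution of $\partial_tv=\frac12\Delta v$. It is real analytic in $y$, and it tends to $\Psi$ in $L^2_{\rm loc}$ as $t\downarrow0$. By hypothesis, $v(\cdot,t)$ vanishes on the unit sphere. Therefore

$$\frac{d}{dt}\int_{\mathbb B}v^2=-\int_{\mathbb B}\|\nabla v\|^2\le0,\qquad\lim_{t\downarrow0}\int_{\mathbb B}v^2=0.$$

So $v(\cdot,t)$ vanishes on $\mathbb B$, and by analyticity it vanishes on $\mathbb R^d$. Letting $t\downarrow0$ gives $\Psi=0$ almost everywhere. $\square$

### 7.4. Proof of Theorem 3.1

Choose measurably a tangent vector $v_D(y)$ at $D$ such that $\exp_Dv_D(y)=T(y)$ and $\|v_D(y)\|=d_{\mathcal M}(D,T(y))$. For any tangent vector $w$, the first variation inequality gives

$$\limsup_{\epsilon\downarrow0}\frac{d_{\mathcal M}^2(\exp_D\epsilon w,T(y))-d_{\mathcal M}^2(D,T(y))}{\epsilon}\le-2\langle w,v_D(y)\rangle.$$

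For $\epsilon\le1$, the quotient is bounded by $\|w\|(2\|v_D(y)\|+\|w\|)$. If $D$ minimizes $F$, Fatou's lemma gives $\langle w,\mathbb Ev_D(Y)\rangle\le0$ for all $w$. Thus exactness at $D$ implies

$$\mathbb E\,v_D(Y)=0. \tag{11}$$

(a) Suppose that exactness holds at both tensors, whose signals are $S_q$ and $S'_q$. With independent uniform directions $U_q$, define

$$\bar v(r)=\mathbb E\,v_D\big((\|S_qu+r_qU_q\|)_q\big)$$

for almost every $r\in(0,\infty)^{\mathcal Q}$. By (11),

$$\int\bar v(r)\prod_q r_q^{d-1}e^{-r_q^2/(2\sigma_q^2)}\,dr=0\qquad\text{whenever all }\sigma_q\in(0,\sigma].$$

Uniqueness of the Laplace transform gives $\bar v=0$ almost everywhere. Hence (11) holds, with $F$ finite, for all independent spherically symmetric noises whose densities are bounded by a multiple of the $N(0,\sigma^2I)$ density.

One such noise is $\xi_q=S'_qU'_q+\frac\sigma2Z_q$. It produces data with the law of

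$$Y_q=\|S_qU_q+S'_qU'_q+\tfrac\sigma2Z_q\|,$$

where all the vectors are independent. This law is symmetric in $D$ and $D'$. Under it, therefore, both $\mathbb Ev_D(Y)=0$ and $\mathbb Ev_{D'}(Y)=0$.

On a Hadamard manifold, $d_{\mathcal M}(D',T(y))\ge\|\exp_D^{-1}D'-v_D(y)\|$. Squaring and taking expectations gives $F(D')\ge F(D)+d_{\mathcal M}^2(D,D')$. The same inequality holds with $D$ and $D'$ exchanged, which is a contradiction.

(b) Suppose that exactness holds at both tensors. Let $y(r)$ be the data vector whose noisy entry is $r$ and whose other entries are the common signals. By (11), Theorem 5.1 applies to each coordinate of $r\mapsto v_D(y(r))$. Since $d\ge2$, inequality (5) gives

$$\int_x^{x+1}d_{\mathcal M}^2(D,T(y(r)))\,dr=O(x^{1-d})\to0\qquad(x\to\infty).$$

The same holds for $D'$. This contradicts the triangle inequality. $\square$

### 7.5. Proof of Theorem 5.2

(a) The matrix $V$ is invertible by (B3). By (2) and the Lindeberg theorem, $\sqrt n\,g(S_n)$ converges in law to $N(0,V)$. Differentiating (2) and applying the law of large numbers gives $g'(S_n)\to-a$ in probability. Near $S$ we have $\|g''\|\le Cn^{-1}\sum_i(1+Y_i^2)=O_P(1)$.

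Lemmas 7.1 and 7.2 give $B-S_n\to0$ in probability. Hence $\hat a\to a$ and $\hat V\to V$. Since $g_1(B)=0$ and $a_1\ne0$, the mean value theorem gives $B-S_n=O_P(n^{-1/2})$. Therefore $g(B)=g(S_n)-a(B-S_n)+o_P(n^{-1/2})$, and

$$\hat S_M-S_n=I_M^{-1}a^TV^{-1}g(S_n)+o_P(n^{-1/2}).$$

This proves (a).

(b) Let $p=\int p_{S,t}\,\mu(dt)$ and $\ell=\partial_S\log p$. The following bounds hold uniformly for $S'$ near $S$ and for $t$ in compact subsets of $(0,\bar t\,]$:

$$p_{S',t}(y)+|\partial_{S'}p_{S',t}(y)|\le Ce^{-0.4\|y\|^2/\bar t},\qquad\int p_{S',t}(y)\,\mu(dt)\ge ce^{-0.6\|y\|^2/\bar t}. \tag{12}$$

The second bound holds because $\mu$ charges every neighborhood of $\bar t$. It follows that $\ell$ and the functions $f_t=p_{S,t}/p-1$, for $0<t\le\bar t$, lie in the mean zero subspace $L_0^2(p)$.

An element of $L^2_0(p)$ is orthogonal to every $f_t$ exactly when it has mean zero under every $P_{S,t}$ with $t\le\bar t$. Such an element is square integrable under $P_{S,\bar t/2}$, because $p_{S,\bar t/2}\le Cp$. By Theorem 5.1 and the convergence in $L^2(p)$ shown in its proof, these elements form the closed span of the $\psi_m$.

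Differentiating (2) in the signal gives $\langle\ell,\psi_m\rangle=a_m$. Thus $I_M$ is the squared norm of the projection of $\ell$ onto the span of $\psi_1,\dots,\psi_M$. Consequently $I$ is the squared distance from $\ell$ to the span of the $f_t$. Given $\epsilon>0$, choose a finite sum with

$$\Big\|\ell-\sum_k\alpha_kf_{t_k}\Big\|^2<I+\epsilon.$$

For small $\gamma>0$ and $|x|\le x_0=\gamma/(1+\max_k|\alpha_k|)$, consider the submodel $P_{S+x,\mu_x}$, where

$$\mu_x=\mu+\sum_k(\gamma-x\alpha_k)(\delta_{t_k}-\mu).$$

Each $\mu_x$ is a probability measure with $\mu_x\ge\mu/2$, and the submodel lies in the stated neighborhood. By (12) and dominated convergence, its Fisher information tends to $\|\ell-\sum_k\alpha_kf_{t_k}\|^2$ as $\gamma\to0$, uniformly over $|x|\le x_0$.

Fix $\gamma$ so that this information is at most $I+2\epsilon$. The van Trees inequality (Gill and Levit, 1995), with a squared cosine prior on $[-x_0,x_0]$, bounds the maximal mean squared error below by

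$$\{n(I+2\epsilon)+\pi^2/x_0^2\}^{-1}.$$

Let $n\to\infty$ and then $\epsilon\to0$.

(c) By scaling, take $S=1$ and $t=\sigma^2$. As $t\to0$, the variable $\psi_1(\|u+\sqrt t\,Z\|)/\sqrt t$ converges to $j\Omega'(j)u^TZ$ and is bounded by $j\|Z\|$. So $V_{11}\sim tj^2\Omega'(j)^2$ and $tI_1\to1$. Also $I_1\le I\le\mathbb E\ell^2\le1/t$, because taking the magnitude cannot increase Fisher information.

Now let $t\to\infty$. Identity (2) gives $\psi_1(r)\psi_m(r)=\mathbb E\,\Omega(rR_m)$, where $R_m=\|ju+j_mU\|$. A second application of (2) gives

$$V_{1m}=\mathbb E\big[\Omega(R_m)e^{-tR_m^2/2}\big].$$

For $m=1$, apply Laplace's method at $U=-u$. For $m\ge2$, use $R_m\ge j_m-j$. We obtain

$$V_{11}\sim\omega_d^{-1}\Big(\frac{2\pi}{tj^2}\Big)^{(d-1)/2},\qquad|V_{1m}|\le e^{-t(j_m-j)^2/2}.$$

This gives the stated formula for $I_1=a_1^2/V_{11}$.

Finally, $\sqrt{I_M}$ is the maximum of $|\sum_m c_ma_m|$ over functions $\psi=\sum_{m\le M}c_m\psi_m$ with $\mathbb E\psi^2=1$. Since $p_{1,t}\ge ct^{-d/2}$ on $\mathbb B$, fact (B3) gives $\sum_m c_m^2m^{1-d}\le Ct^{d/2}$ for such $\psi$. By the Cauchy–Schwarz inequality, uniformly in $M$,

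$$\Big|\sum_{m\ge2}c_mV_{1m}\Big|\le Ct^{d/4}e^{-t(j_2-j)^2/2}=o(\sqrt{V_{11}}),$$

$$\Big|\sum_{m\ge2}c_ma_m\Big|\le Ct^{d/4}e^{-tj_2^2/2}=o(\sqrt{I_1}).$$

The first bound and $|\mathbb E\psi\psi_1|\le\sqrt{V_{11}}$ give $|c_1|\le(1+o(1))V_{11}^{-1/2}$. The second then gives $I_M\le(1+o(1))I_1$, uniformly in $M$. Hence $I\sim I_1$. $\square$
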